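# A short convergence proof for the inexact fixed matrix iteration for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Y. Lei (Numer. Algor. 69, 227–251, 2015) introduced the inexact fixed matrix iteration for solving $Ax\ge b$ in a least squares sense. Lei showed that, in exact arithmetic and for any positive number of inner LSQR steps, the iterates satisfy $A^T(b-Ax_k)_+\to0$. We prove this theorem under the same hypotheses by passing to the limit in one comparison inequality. The proof needs no projection theorem, no estimate of the decrease per step and no matrix norm. We also prove directly Lei's corollary on the limit of the residuals. A separate short argument shows that the iterates themselves converge at an R-linear rate.

**Keywords** Linear inequalities · Inconsistent systems · Inexact fixed matrix iteration · Krylov subspace · Convergence proof

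## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. A system of linear inequalities

$$Ax\ge b \tag{1.1}$$

built from data, for instance in radiation therapy planning [2], often has no solution. One then solves the least squares (LS) problem

$$\min_{x\in\mathbb R^n} f(x)=\|(b-Ax)_+\|^2. \tag{1.2}$$

Throughout, $(v_+)_i=\max\{v_i,0\}$, inequalities between vectors are componentwise, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. Since $f$ is convex with gradient $-2A^T(b-Ax)_+$, its minimizers are the solutions of

$$A^T(b-Ax)_+=0. \tag{1.3}$$

An elementary account of this problem is given in [4].

The Newton-type methods of Han [6] and of Bramley and Winnicka [1] solve LS subproblems whose matrices change with the set of violated inequalities. The fixed matrix (FM) iteration of Dax [5] always uses $A$ itself. With $y_k=(b-Ax_k)_+$, it sets

$$x_{k+1}=x_k+u_k,\qquad u_k\in\arg\min_{u\in\mathbb R^n}\|y_k-Au\|. \tag{1.4}$$

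Lei's inexact fixed matrix (IFM) iteration [8] replaces this minimization by $s\ge1$ steps of LSQR.

The main result of [8], its Theorem 2, states that $A^Ty_k\to0$ in exact arithmetic. Its proof applies the projection theorem twice. The first application gives $\|y_{k+1}\|^2\le\|y_k\|^2-\|Au_k\|^2$, and hence $Au_k\to0$. The second, followed by norm estimates, bounds $A^Ty_k$ in terms of $Au_k$. For the convergence of $y_k$, stated as Corollary 1, the paper refers to Dax [5] and to the polar decomposition theorem [10].

The closest alternative argument that we know comes from majorize-minimize subspace methods; see Chouzenoux and Pesquet [3, Appendix A.3]. There one compares the subspace step with the best step along the gradient, bounds that step size from below, and sums the resulting decreases. The results of [3] assume a twice differentiable, strongly convex objective, which $f$ need not be, but this part of the argument adapts to (1.2).

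In this paper we keep only the comparison with the gradient line, which here reads

$$\|y_{k+1}\|\le\|y_k-tAA^Ty_k\|\qquad\text{for all }t\in\mathbb R,$$

and evaluate it at a cluster point. The estimates in both earlier arguments then become unnecessary. Reasoning at cluster points is also classical, in the manner of Zangwill [13]. It is normally applied to the iterates $x_k$, whose boundedness is not evident here because $f$ may have unbounded level sets. The simplification comes from observing that the comparison involves only the vectors $y_k$, and that its case $t=0$ already makes them bounded.

Section 2 recalls what LSQR computes. Section 3 states the algorithm and proves Lei's theorem and corollary. Section 4 adds the convergence of the iterates, and Section 5 contains concluding remarks.

## 2 The LSQR method

For $y\in\mathbb R^m$ and an integer $s\ge1$, define the Krylov subspace

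$$\mathcal K_s(y)=\operatorname{span}\{A^Ty,\,(A^TA)A^Ty,\,\ldots,\,(A^TA)^{s-1}A^Ty\}. \tag{2.1}$$

In exact arithmetic, LSQR [11] started from zero computes within $s$ steps the vector

$$\arg\min_{u\in\mathcal K_s(y)}\|y-Au\|. \tag{2.2}$$

This minimizer is unique, because $\mathcal K_s(y)$ lies in $\operatorname{Range}(A^T)$, on which $A$ is injective. As in [8], the outer iteration is defined by (2.2), so the LSQR recurrences play no part in the analysis.

## 3 The inexact fixed matrix (IFM) iteration

**Algorithm IFM** (Lei [8, Section 3])

Choose an integer $s\ge1$ and any $x_1\in\mathbb R^n$. For $k=1,2,\ldots$, do the following.

*Step 1:* Form $r_k=b-Ax_k$, $\ y_k=(r_k)_+$ and $z_k=(-r_k)_+$.

*Step 2:* Compute

$$u_k=\arg\min_{u\in\mathcal K_s(y_k)}\|y_k-Au\|. \tag{3.1}$$

*Step 3:* Set $x_{k+1}=x_k+u_k$.

*Remark 1* We omit the stopping test. If $x_k$ satisfies (1.3), then $u_k=0$ and the sequence is constant from that point on. Nothing is assumed about the rank of $A$ or the consistency of (1.1).

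**Theorem 1** (Lei [8, Theorem 2]) *Let $A$, $b$, $x_1$ and $s\ge1$ be arbitrary, and let (3.1) be solved exactly. Then*

$$\lim_{k\to\infty}A^T(b-Ax_k)_+=\lim_{k\to\infty}A^Ty_k=0.$$

*Proof* If $v\le w$, then $0\le(v_+)_i\le|w_i|$ for each $i$, so $\|v_+\|\le\|w\|$. Apply this to $r_{k+1}=r_k-Au_k\le y_k-Au_k$. Since $tA^Ty_k$ is a candidate in (3.1), we get

$$\|y_{k+1}\|\le\|y_k-Au_k\|\le\|y_k-tAA^Ty_k\|\qquad\text{for all }t\in\mathbb R. \tag{3.2}$$

The case $t=0$ shows that $\|y_k\|$ is nonincreasing. Let $y$ be any cluster point of $\{y_k\}$. Then $\|y\|\le\|y_{k+1}\|$ for every $k$, so (3.2), along a subsequence with $y_k\to y$, gives

$$\|y\|^2\le\|y-tAA^Ty\|^2\qquad\text{for all }t\in\mathbb R.$$

The right side is therefore smallest at $t=0$, and its derivative there, $-2\|A^Ty\|^2$, is zero. Thus $A^T$ annihilates every cluster point of the bounded sequence $\{y_k\}$, which means that $A^Ty_k\to0$. □

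To describe the limit of $y_k$, consider the cone $\mathbb W$ and its polar $\mathbb W^*$:

$$\mathbb W=\{Ax-z\mid x\in\mathbb R^n,\ z\ge0\},\qquad \mathbb W^*=\{y\mid y\ge0,\ A^Ty=0\}.$$

By these formulas, $\langle y,w\rangle\le0$ for $y\in\mathbb W^*$ and $w\in\mathbb W$. A *polar decomposition* of $b$ is a representation

$$b=w^*+y^*,\qquad w^*\in\mathbb W,\quad y^*\in\mathbb W^*,\quad\langle w^*,y^*\rangle=0. \tag{3.3}$$

Its existence and uniqueness are classical [10], but we need not import them. Uniqueness follows from the next proof, and existence is recovered in Remark 3.

**Corollary 1** (Lei [8, Corollary 1]) *Under the hypotheses of Theorem 1, let (3.3) be a polar decomposition of $b$. Then*

$$\lim_{k\to\infty}y_k=y^*\qquad\text{and}\qquad\lim_{k\to\infty}(Ax_k-z_k)=w^*.$$

*Proof* For every $q\in\mathbb W^*$,

$$\langle q,y_k\rangle\ge\langle q,r_k\rangle=\langle q,b\rangle, \tag{3.4}$$

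with equality if $y_k$ is positive in every component in which $q$ is positive. Suppose that $y_{k_j}\to y$. Then $y\in\mathbb W^*$ by Theorem 1, and for $q=y$ the condition for equality holds at $k=k_j$ for all large $j$. Passing to the limit in (3.4), first with $q=y$ and then with $q=y^*$, gives

$$\|y\|^2=\langle y,b\rangle\le\langle y,y^*\rangle,\qquad \|y^*\|^2=\langle y^*,b\rangle\le\langle y^*,y\rangle.$$

Adding these yields $\|y-y^*\|^2\le0$. So $y^*$ is the only cluster point of the bounded sequence $\{y_k\}$. Hence $y_k\to y^*$ and $Ax_k-z_k=b-y_k\to w^*$. □

*Remark 2* Both proofs use (3.1) only through the second inequality in (3.2). They therefore apply to any steps $u_k$ that reduce $\|y_k-Au\|$ at least as much as the best multiple of $A^Ty_k$ does. Such steps need not satisfy any orthogonality relation. Dax's iteration (1.4) is covered, and so is any inner stopping rule that performs at least one exact LSQR step per outer iteration.

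## 4 Convergence of the iterates

The results of [8] concern $y_k$ and $Ax_k-z_k$. Inequality (3.2) also leads to the convergence of $x_k$. Linear rates for piecewise quadratic problems are well known and are usually derived from error bounds [7, 9, 12]. Here it is enough that there are finitely many sets of violated inequalities, a fact that also underlies the finite termination of Han's method [6]. We write $\|\cdot\|_2$ for the spectral norm and $B^\dagger$ for the pseudoinverse of $B$.

**Theorem 2** *Under the hypotheses of Theorem 1, there are a solution $x^*$ of (1.2) and constants $C>0$ and $\theta\in(0,1)$ such that*

$$\|x_k-x^*\|\le C\theta^k\qquad\text{for all }k.$$

*The constant $\theta$ can be chosen to depend only on $A$, while $C$ may also depend on $b$, $x_1$ and $s$.*

*Proof* If $A=0$, then $x_k=x_1$ solves (1.2), so assume $A\ne0$. Put

$$L=\|A\|_2^2,\qquad\kappa=\max_D\|(DA)^\dagger\|_2^2,$$

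where $D$ ranges over the $m\times m$ diagonal matrices with entries $0$ or $1$. The choice $D=I$ shows that $\kappa L\ge1$. Let $\rho=\lim\|y_k\|$ and $e_k=\|y_k\|^2-\rho^2\ge0$. Squaring (3.2) with $t=1/L$ and using $\|AA^Ty_k\|^2\le L\|A^Ty_k\|^2$ gives the standard descent estimate

$$\|A^Ty_k\|^2\le L(e_k-e_{k+1}). \tag{4.1}$$

Write $y_k=D_k(b-Ax_k)$, where $D_k$ is the diagonal matrix that selects the positive components of $r_k$. Let $P_k=((D_kA)^\dagger)^T(D_kA)^T$, the orthogonal projector onto $\operatorname{Range}(D_kA)$. Since $D_ky_k=y_k$,

$$P_ky_k=((D_kA)^\dagger)^TA^Ty_k,\qquad (I-P_k)y_k=(I-P_k)D_kb.$$

With $c_k=\|(I-P_k)D_kb\|^2$, it follows that

$$c_k\le\|y_k\|^2\le c_k+\kappa\|A^Ty_k\|^2. \tag{4.2}$$

The number $c_k$ is determined by $D_k$, so it takes finitely many values. A value above $\rho^2$ can occur only finitely often, because $c_k\le\|y_k\|^2\to\rho^2$. Hence $c_k\le\rho^2$ for all large $k$. For these $k$, (4.2) and (4.1) give $e_k\le\kappa L(e_k-e_{k+1})$, that is,

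$$e_{k+1}\le\Big(1-\frac1{\kappa L}\Big)e_k. \tag{4.3}$$

To bound the steps we use, as in [8], that $Au_k$ is the orthogonal projection of $y_k$ onto $A\mathcal K_s(y_k)$. Pythagoras' theorem and (3.2) give

$$\|Au_k\|^2=\|y_k\|^2-\|y_k-Au_k\|^2\le e_k-e_{k+1}\le e_k.$$

Since $u_k\in\operatorname{Range}(A^T)$, we have $u_k=A^\dagger Au_k$, and so $\|u_k\|^2\le\kappa e_k$. Fix $\theta\in(0,1)$ with $\theta^2\ge1-1/(\kappa L)$. Then $\|u_k\|=O(\theta^k)$ by (4.3). Thus $x^*=x_1+\sum_{k\ge1}u_k$ exists, and $\|x_k-x^*\|\le\sum_{j\ge k}\|u_j\|=O(\theta^k)$. By Theorem 1 and continuity, $x^*$ satisfies (1.3). □

*Remark 3* This proof does not use Corollary 1, and it produces a decomposition (3.3). Take $y^*=(b-Ax^*)_+$, $z^*=(Ax^*-b)_+$ and $w^*=Ax^*-z^*$. Then $b=w^*+y^*$ and $A^Ty^*=0$, and $\langle w^*,y^*\rangle=-\langle z^*,y^*\rangle=0$.

## 5 Concluding remarks

Lei's theorem rests on the single comparison (3.2). At $t=0$ it bounds the vectors $y_k$, and at a cluster point it forces the optimality condition. The limit of $y_k$ is then identified by two inner products. Quantitative estimates are needed only for the additional result of Section 4.

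All statements assume exact arithmetic, as does the analysis in [8]. The rate in Theorem 2 is an asymptotic bound valid for every $s\ge1$. It does not explain the gain from taking $s>1$ that is seen in the experiments of [8].
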